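\documentclass[letterpaper,11pt]{article}

\title{Dense Contingency Tables with Large Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{0}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\maketitle

\begin{abstract}
How many respondents must each cell of a contingency table contain before
linear programming is guaranteed to approximate the range of a cell entry,
whichever margins are released? For tables on $n$ binary random variables we
show that the answer is $(\sqrt5/2)^n$, up to a factor polynomial in $n$. Above
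this threshold the relative error tends to zero. If $\sqrt5/2$ is replaced by
any smaller constant, linear programming can overstate the range by a doubly
exponential factor, and the true range is NP-hard to approximate. When the
released margins involve somewhat fewer than half of the variables, a polynomial
number of respondents per cell is enough.
\end{abstract}

\section{Introduction}

An agency that publishes margins of a confidential table has to judge how much
they reveal about each cell. A common measure is the distance between the
smallest and the largest value of the cell among the nonnegative integer tables
with the published margins. We call this distance the \emph{integer width}
$W_{IP}$. It is hard to compute \cite{IJ}, so it is often replaced by the
\emph{linear programming width} $W_{LP}$, which is defined in the same way using
real tables. Since $W_{LP}\ge W_{IP}$, the replacement can make an exposed cell
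look safe.

Sullivant \cite{Su} showed that the error can be serious. He constructed tables
on $n$ binary variables for which the two lower bounds on a cell differ by
$2^{n-3}-1$, and he suggested that large gaps should be expected in large sparse
tables. De Loera and Onn \cite{DO} showed that every bounded integer program can
be encoded in the line sums of a three-way table. Both constructions depend on
margins that force many cells to be empty. O'Shea \cite{OS} showed that
Sullivant's margins are rare, because they lie in a cone of small dimension.

These results leave open whether sparsity is the cause of the failure. Call a
table \emph{$K$-dense} if all of its entries are at least $K$. A modest density
repairs the examples just mentioned: we will see that
$W_{IP}\ge(1-3/K)W_{LP}$ for all $K$-dense tables in Sullivant's models,
regardless of $n$. In this paper we ask what density is needed to protect
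against \emph{every} choice of margins. Put
$$\tau_n=\left(\frac{\sqrt5}{2}\right)^n .$$

\begin{thm}\label{thm:main}
Let $n$, $K$ and $s$ be positive integers.
\begin{enumerate}
\item For every hierarchical model on $n$ binary random variables, every
$K$-dense integer table and every cell,
$$W_{IP}\ \ge\ \left(1-\frac{2\sqrt n\,\tau_n}{K}\right)W_{LP}.$$
\item If $K\le \tau_n/(120\,n\,s^{1/3})$, then there are a logit model on $n$
binary random variables, a $K$-dense integer table and a cell for which
$$W_{IP}\le 10K\qquad\mbox{and}\qquad W_{LP}\ge 2^s-2 .$$
\end{enumerate}
\end{thm}

Thus the worst ratio $W_{LP}/W_{IP}$ is $1+o(1)$ when $K\ge n\tau_n$, and it is
$2^{\Omega(n^3)}$ when $K\le\tau_n/n^2$. It is doubly exponential in $n$ when
$K\le c^n$ for a fixed $c<\sqrt5/2$. In the last range we also show that
approximating $W_{IP}$ is NP-hard, so no other efficient heuristic can succeed
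there unless $\mathrm{P}=\mathrm{NP}$.

The threshold grows slowly enough for the guarantee to be usable. For instance,
on 10 binary variables our proof gives $W_{IP}\ge(1-12/K)W_{LP}$ for every
collection of margins.

The next section translates tables into polynomials and proves the first part of
Theorem \ref{thm:main} by rounding. The third section contains the construction
for the second part, which embeds integer programs in dense tables. In the
fourth section we determine, within a factor $O(n^2)$, how accurately tables can
be rounded in each individual model. The last section discusses what these
results mean for disclosure limitation.

\section{Hierarchical Models, Polynomials, and Rounding}

A table is a function on $\{0,1\}^n$. A hierarchical model is a simplicial
complex $\Delta$ on $[n]$, and $A_\Delta$ is the matrix that computes the
margins indexed by its faces. We assume that $\emptyset\in\Delta$ and
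$[n]\notin\Delta$; if $[n]\in\Delta$, both widths are zero. The \emph{fiber} of
a nonnegative integer table $\bu$ is the polytope
$$\{\bv\ge0 : A_\Delta\bv=A_\Delta\bu\}.$$
By symmetry it is enough to consider the cell $\bz$. Let $LP^-$ and $LP^+$ be
the minimum and maximum of $v_\bz$ on the fiber, and let $IP^-$ and $IP^+$ be
the minimum and maximum on its integer points. Then $W_{LP}=LP^+-LP^-$ and
$W_{IP}=IP^+-IP^-$.

For $S\subseteq[n]$ write $x^S=\prod_{i\in S}x_i$ and
$\chi_S=\prod_{i\in S}(1-2x_i)$, and write $|x|=\sum_i x_i$. The characters
$\chi_S$ are an orthonormal basis for the inner product
$\langle f,g\rangle=2^{-n}\sum_xf(x)g(x)$, whose norm satisfies
$\|f\|_2\le\|f\|_\infty$. For a family $D$ of subsets of $[n]$, let $V_D$ be the
span of $\{\chi_S:S\in D\}$, and let $L_D$ be the lattice of integer-valued
functions in $V_D$. We have
\begin{equation}\label{eq:tri}
x^S=(-2)^{-|S|}\chi_S+\mbox{a combination of the $\chi_T$ with $T\subsetneq S$}.
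\end{equation}
So if $D$ is a simplicial complex, the monomials $x^S$ with $S\in D$ are a basis
of $V_D$. By M\"obius inversion they are also a basis of $L_D$.

The \emph{Alexander dual} of $\Delta$ is the complex
$\Delta^*=\{S:[n]\setminus S\notin\Delta\}$. The row space of $A_\Delta$ is
$V_\Delta$, so its kernel is spanned by the $\chi_T$ with $T\notin\Delta$.
Multiplying by $\chi_{[n]}$ gives the following known description (see
\cite{HS,BS}):
\begin{equation}\label{eq:ker}
\ker(A_\Delta)=\{(-1)^{|x|}p(x) : p\in V_{\Delta^*}\}.
\end{equation}
The integer tables in the kernel correspond to $L_{\Delta^*}$.

\begin{defn}
The \emph{rounding radius} $\rho(\Delta)$ is the least $\rho$ such that every
real table in $\ker(A_\Delta)$ differs from some integer table in
$\ker(A_\Delta)$ by at most $\rho$ in each cell.
\end{defn}

Equivalently, $\rho(\Delta)$ is the covering radius of $L_{\Delta^*}$ in the
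maximum norm. It measures the cost of a multi-way version of controlled rounding
\cite{CE}. The standard device of moving toward an interior point before
rounding relates it to cell bounds.

\begin{lem}\label{lem:shrink}
If $\bu$ is a $K$-dense integer table and $\epsilon=\rho(\Delta)/K$, then
$$IP^--LP^-\le2\epsilon\,(u_\bz-LP^-)\qquad\mbox{and}\qquad
LP^+-IP^+\le2\epsilon\,(LP^+-u_\bz).$$
In particular $W_{IP}\ge(1-2\epsilon)W_{LP}$.
\end{lem}

\begin{proof}
Since $IP^-\le u_\bz\le IP^+$, we may assume that $\epsilon\le1$. Let $\bu^*$ be
a point of the fiber that attains $LP^-$. The table
$\bw=(1-\epsilon)\bu^*+\epsilon\bu$ has all entries at least $\rho(\Delta)$.
Rounding $\bw-\bu$ gives an integer table $\bv$ with the margins of $\bu$ and
$\|\bv-\bw\|_\infty\le\rho(\Delta)$. Hence $\bv\ge0$ and
$$IP^-\le v_\bz\le LP^-+\epsilon(u_\bz-LP^-)+\epsilon K.$$
The tables $\bu\pm K\chi_{[n]}$ lie in the fiber, so $K\le u_\bz-LP^-$. This
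proves the first inequality. The second is proved in the same way.
\end{proof}

The tables $\bu\pm K\chi_{[n]}$ also show that $W_{IP}\ge2K$. The integer width
in the second part of Theorem \ref{thm:main} is therefore as small as it can be,
up to a factor of five.

The next bound comes from a randomized form of the nearest plane algorithm
\cite{Ba,Kl}, applied to the monomial basis.

\begin{thm}\label{thm:round}
For every model $\Delta$ on $n$ binary random variables,
$$\rho(\Delta)\ \le\ \sqrt{\frac{(n+1)\ln2}{2}}\;\tau_n\ \le\ \sqrt n\,\tau_n .$$
\end{thm}

\begin{proof}
Let $p\in V_{\Delta^*}$, and put $\psi_S=\prod_{i\in S}(x_i-\frac12)$. Visit the
faces $S$ of $\Delta^*$ in order of decreasing size. At $S$, round the current
coefficient of $x^S$ up or down at random, so that the change $\xi_S$ has mean
zero, and add $\xi_S\psi_S$ to the current polynomial. This step alters only the
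coefficients of subsets of $S$. So the process ends at a polynomial
$q\in L_{\Delta^*}$.

For a fixed $x$, the difference $q(x)-p(x)=\sum_S\xi_S\psi_S(x)$ is a sum of
martingale differences. Given the earlier choices, the term for $S$ lies in an
interval of length $|\psi_S(x)|=2^{-|S|}$. Since
$$\sum_{S\subseteq[n]}4^{-|S|}=(5/4)^n=\tau_n^2,$$
the Azuma--Hoeffding inequality \cite{Ho} gives
$\Pr(|q(x)-p(x)|\ge r)\le2\exp(-2r^2/\tau_n^2)$. If $r$ exceeds the first bound
in the statement, these probabilities add up to less than one over the $2^n$
cells.
\end{proof}

Lemma \ref{lem:shrink} and Theorem \ref{thm:round} prove the first part of
Theorem \ref{thm:main}. For $n=10$ the bound on $\rho(\Delta)$ is less than $6$,
which gives the estimate in the introduction.

As in \cite{Su}, our examples will be logit models. For a complex $\Gamma$ on
$[n-1]$, put
$$\logit(\Gamma)=\{S\cup\{n\}:S\in\Gamma\}\cup2^{[n-1]}.$$
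Its kernel consists of the pairs $(\bv,-\bv)$ with $\bv\in\ker(A_\Gamma)$, so it
has the same rounding radius as $\Gamma$. In Sullivant's examples $\Gamma$ is
the boundary of a simplex together with an isolated vertex. Then
$\ker(A_\Gamma)$ consists of the pairs $(\bv',\bv'')$ of tables on $n-2$
variables for which $\bv'$ has total zero and $\bv'+\bv''=\lambda\chi_{[n-2]}$
for some $\lambda$. Rounding $\lambda$ to the nearest integer, and rounding the
entries of $\bv'$ up or down with total zero, shows that the radius is at most
$3/2$. This justifies the claim about these models in the introduction.

The property of logit models that we need is that they impose two-sided bounds
on a polynomial.

\begin{lem}\label{lem:box}
Let $D$ be a complex on $[n-1]$ with $\emptyset\in D$ and $[n-1]\notin D$. For
each $w\in\{0,1\}^{n-1}$ let $I_w\supseteq[-K,K]$ be a closed interval with
integer endpoints. There is a $K$-dense integer table $\bu$ whose fiber in the
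model $\logit(D^*)$ is in bijection with
$$\{F\in V_D : F(w)\in I_w\mbox{ for all }w\}.$$
Integer tables correspond to integer-valued $F$, and $v_\bz=u_\bz+F(\bz)$.
\end{lem}

\begin{proof}
Define $\bu$ by $(-1)^{|w|}I_w=[-u_{(w,0)},u_{(w,1)}]$. By (\ref{eq:ker}) and
$D^{**}=D$, the tables with the margins of $\bu$ are given by
$$v_{(w,0)}=u_{(w,0)}+(-1)^{|w|}F(w),\qquad v_{(w,1)}=u_{(w,1)}-(-1)^{|w|}F(w)$$
with $F\in V_D$. These two entries are nonnegative exactly when $F(w)\in I_w$.
\end{proof}

\section{The Construction}

We will embed integer programs of the following form in dense tables.

\begin{defn}
A \emph{sum system} of size $s$ has variables $y_1,\ldots,y_s$, a constant
$y_0=0$, and at most $s$ equations
$$y_{i_1}+y_{i_2}=y_{i_3}+y_{i_4},$$
whose indices lie in $\{0,\ldots,s\}$ and may repeat. It also has bounds
$\lambda_i\le y_i\le\mu_i$, where $\lambda_i\le0\le\mu_i$ are integers.
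\end{defn}

Any bounded integer program with a known solution can be put in this form, by
moving that solution to the origin and introducing variables for slacks,
repeated doublings and partial sums. The main result of this section is the
following:

\begin{thm}\label{thm:embed}
Let $n,K,s$ be positive integers with $K\le\tau_n/(120\,n\,s^{1/3})$. There is a
logit model on $n$ binary random variables in which every sum system of size $s$
is represented by a $K$-dense integer table $\bu$, in the following sense.
\begin{enumerate}
\item For every real solution $y$, the fiber of $\bu$ contains a table $\bv$
with $v_\bz=u_\bz+y_1$. If $y$ is integral, then so is $\bv$.
\item For every integer table $\bv$ in the fiber, there is an integer solution
$y$ with $|v_\bz-u_\bz-y_1|\le5K$.
\end{enumerate}
The model and the table can be computed in time polynomial in $2^n$ and the bit
length of the system.
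\end{thm}

The difficulty is that Lemma \ref{lem:box} cannot impose an equation. Every
constraint has a tolerance of at least $K$, and a long chain of approximate
equations amplifies the errors. The next lemma lets us remove them. It turns a
large tolerance on the values of an integer polynomial into a small tolerance on
a single real number. Note that $\binom{|x|}{j}=\sum_{|S|=j}x^S$ is a polynomial
of degree $j$.

\begin{lem}\label{lem:digit}
Let $p$ be an integer-valued polynomial of degree at most $j$ on $\{0,1\}^m$,
and let $\theta$ be real. If $|p(x)-\theta\binom{|x|}{j}|\le E$ for all $x$,
then $\theta$ is within $E/Q$ of an integer, where
$$Q=2^{-j}\binom mj^{1/2}.$$
\end{lem}

\begin{proof}
For $|S|=j$, let $c_S\in\mathbb{Z}$ be the coefficient of $x^S$ in $p$. By
(\ref{eq:tri}), the coefficient of $\chi_S$ in $p-\theta\binom{|x|}{j}$ is
$(-2)^{-j}(c_S-\theta)$. Parseval's identity gives
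$4^{-j}\sum_{|S|=j}(c_S-\theta)^2\le E^2$, so $|c_S-\theta|\le E/Q$ for some $S$.
\end{proof}

The number $Q^2$ is one term of the expansion of $(1+\frac14)^m$, and the
largest term occurs at $j=m/5$. This is why the construction reaches the same
constant as Theorem \ref{thm:round}.

\begin{proof}[Proof of Theorem \ref{thm:embed}]
We first choose the model, then the intervals in Lemma \ref{lem:box}, and then
verify the two claims.

\medskip\noindent\emph{The model.}
Let $a=\lceil\log_2(sn^2)\rceil$. Choose $b\in\{a,\ldots,a+4\}$ so that
$m=n-1-a-b$ is a multiple of five, and put $j=m/5$. We have
$n-m\le2\log_2(sn^2)+7$ and $\sqrt5/2<2^{1/6}$, so
$$\tau_m\ \ge\ 2^{-7/6}(sn^2)^{-1/3}\tau_n\ \ge\ 50Kn^{1/3}.$$
In particular $m>0$, so $j\ge1$. The standard estimate
$\binom mj\ge(2m)^{-1/2}2^{mH(j/m)}$, where $H$ is the binary entropy, gives
$Q^2\ge(2m)^{-1/2}\tau_m^2$. Therefore
\begin{equation}\label{eq:Q}
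2^m\ge Q\ge40K.
\end{equation}

Partition $[n-1]$ into sets $A$, $B$, $X$ of sizes $a$, $b$, $m$. Let
$$D=2^A\ \cup\ \{T\cup S : T\subseteq B,\ S\subseteq X,\ |S|\le j\},$$
and take the model $\logit(D^*)$. Write the points of $\{0,1\}^{n-1}$ as
$(\alpha,\beta,x)$. We call $\alpha\in\{0,1\}^a$ a \emph{register} and
$\beta\in\{0,1\}^b$ a \emph{row}. Fix a register $o\ne\bz$. The elements of
$V_D$ are exactly the functions
$$F(\alpha,\beta,x)=g(\alpha)-p_\beta(x),$$
where $g$ is any function with $g(o)=0$ and each $p_\beta$ is any polynomial of
degree at most $j$. If $F$ is integer-valued, then so is each
$p_\beta(x)=-F(o,\beta,x)$.

Choose distinct registers $z_i$ and $h_{i,\ell,t}$, all different from $o$, for
$1\le i\le s$, $0\le\ell\le m$ and $1\le t\le m$. Arrange that
$h_{1,j,m}=\bz$. There are enough registers, because
$1+s+sm(m+1)\le sn^2\le2^a$. We also write $z_0=h_{i,\ell,0}=o$. The register
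$z_i$ is meant to hold $2^my_i$, and $h_{i,\ell,m}$ is meant to hold
$\binom\ell j y_i$.

\medskip\noindent\emph{The intervals.}
Every row $\beta$ will carry a \emph{test}, which is a map $\phi_\beta$ from
$\{0,1\}^m$ to the registers. We give each point $(\phi_\beta(x),\beta,x)$ the
interval $[-K,K]$. This imposes the condition
\begin{equation}\label{eq:test}
|g(\phi_\beta(x))-p_\beta(x)|\le K\qquad\mbox{for all }x.
\end{equation}

One kind of test will be used repeatedly. Let $e(x)\in\{0,1\}$ be the parity of
$x_1+\cdots+x_j$, which is a polynomial of degree $j$. The \emph{sum test}
$(\alpha_1,\alpha_2;\alpha_3,\alpha_4)$ is the map $\phi$ with values
$\alpha_1,\alpha_2,\alpha_3,\alpha_4$ when $(e(x),x_{j+1})$ equals
$(0,0),(1,1),(1,0),(0,1)$, respectively. Put $g_k=g(\alpha_k)$. The coefficient
of $\chi_{[j+1]}$ in $g\circ\phi$ is $(g_1+g_2-g_3-g_4)/4$, and its coefficient
in $p_\beta$ is zero. So (\ref{eq:test}) implies
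\begin{equation}\label{eq:sum}
|g_1+g_2-g_3-g_4|\le4K.
\end{equation}
Conversely, if $g_1+g_2=g_3+g_4$, then
$g\circ\phi=g_1+(g_3-g_1)e(x)+(g_4-g_1)x_{j+1}$ has degree at most $j$.

For $0\le\ell\le m$, write $\binom\ell j=\sum_{t=0}^{m-1}d_{\ell,t}2^t$ in
binary. We place the following tests in distinct nonzero rows.
\begin{itemize}
\item[(A)] For $1\le i\le s$, $0\le\ell\le m$ and $0\le t<m$, the sum test
$(h_{i,\ell,t+1},h_{i,\ell,t+1};h_{i,\ell,t},\zeta)$, where $\zeta=z_i$ if
$d_{\ell,t}=1$ and $\zeta=o$ otherwise.
\item[(B)] For $1\le i\le s$, the test $\phi(x)=h_{i,|x|,m}$.
\item[(C)] For each equation $y_{i_1}+y_{i_2}=y_{i_3}+y_{i_4}$, the sum test
$(z_{i_1},z_{i_2};z_{i_3},z_{i_4})$.
\end{itemize}
There are at most $s(m^2+m+2)<sn^2\le2^b$ of these. All remaining rows,
including the row $\bz$, carry the constant test $\phi(x)=o$.

For $1\le i\le s$, give the point $(z_i,\bz,\bz)$ the interval
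$[2^m\lambda_i-K,\,2^m\mu_i+K]$. Give every point that still has no interval the
interval $[-M,M]$, where $M=K+2^{m+1}\max_i\max(-\lambda_i,\mu_i)$. All the
intervals contain $[-K,K]$, so Lemma \ref{lem:box} produces a $K$-dense table
$\bu$. The construction is explicit and runs within the stated time.

\medskip\noindent\emph{From solutions to tables.}
Put $\gamma_{\ell,t}=2^{-t}\sum_{r<t}d_{\ell,r}2^r$. Then
$$\gamma_{\ell,0}=0,\qquad 2\gamma_{\ell,t+1}=\gamma_{\ell,t}+d_{\ell,t},\qquad
\gamma_{\ell,m}=2^{-m}\binom\ell j .$$
Moreover $0\le\gamma_{\ell,t}<1$, and $2^m\gamma_{\ell,t}$ is an integer. Given
a real solution $y$, set
$$g(z_i)=2^my_i,\qquad g(h_{i,\ell,t})=2^m\gamma_{\ell,t}\,y_i,$$
and set $g=0$ on the other registers. Let $p_\beta=g\circ\phi_\beta$. The sum
tests (A) and (C) satisfy $g_1+g_2=g_3+g_4$, the test (B) gives
$p_\beta=y_i\binom{|x|}{j}$, and the constant tests give $p_\beta=0$. So every
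$p_\beta$ has degree at most $j$, and $F\in V_D$.

The function $F$ vanishes at all the points $(\phi_\beta(x),\beta,x)$. It equals
$2^my_i$ at $(z_i,\bz,\bz)$, and $|F|\le M$ everywhere. So it respects all the
intervals. It is integer-valued if $y$ is integral, and
$F(\bz)=g(h_{1,j,m})=y_1$. This proves the first claim.

\medskip\noindent\emph{From integer tables to solutions.}
Suppose that $F\in L_D$ respects all the intervals, and put
$\theta_i=2^{-m}g(z_i)$. Fix $i\ge1$ and $\ell$, and let
$\delta_t=|g(h_{i,\ell,t})-\gamma_{\ell,t}\,g(z_i)|$. Then $\delta_0=0$, and
(\ref{eq:sum}) applied to (A) gives $\delta_{t+1}\le\delta_t/2+2K$. Hence
$\delta_m\le4K$, that is,
\begin{equation}\label{eq:mult}
\left|g(h_{i,\ell,m})-\theta_i\binom\ell j\right|\le4K.
\end{equation}
In the row $\beta$ that carries the test (B) for $i$, the inequalities
(\ref{eq:test}) and (\ref{eq:mult}) show that
$|p_\beta(x)-\theta_i\binom{|x|}{j}|\le5K$ for all $x$. By Lemma \ref{lem:digit}
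and (\ref{eq:Q}), there is an integer $y_i$ with $|\theta_i-y_i|\le1/8$.

We check that $y$ solves the system, noting that $\theta_0=y_0=0$. For each
equation, (\ref{eq:sum}) applied to (C) gives
$$|y_{i_1}+y_{i_2}-y_{i_3}-y_{i_4}|\le\frac48+\frac{4K}{2^m}<1,$$
so the equation holds exactly. The constant test in the row $\bz$ gives
$|p_\bz(\bz)|\le K$. Together with the interval at $(z_i,\bz,\bz)$, this places
$\theta_i$ within $2K/2^m\le1/20$ of $[\lambda_i,\mu_i]$. Hence the integer
$y_i$ lies in $[\lambda_i,\mu_i]$.

Finally $F(\bz)=g(h_{1,j,m})-p_\bz(\bz)$, so (\ref{eq:mult}) with $\ell=j$ gives
$|F(\bz)-y_1|\le5K+1/8$. The left side is an integer, and the second claim
follows.
\end{proof}

To obtain the second part of Theorem \ref{thm:main}, apply Theorem
\ref{thm:embed} to the system
$$y_{i+1}+y_{i+1}=y_i+y_0\quad(1\le i<s),\qquad
|y_i|\le2^{s-1}-1\quad(1\le i\le s).$$
Since $y_1=2^{s-1}y_s$, the only integer solution is zero. There are real
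solutions with $y_1=\pm(2^{s-1}-1)$. Hence $W_{IP}\le10K$ and $W_{LP}\ge2^s-2$.
In fact the gaps for the lower bound and for the upper bound are both at least
$2^{s-1}-1-5K$.

The same threshold governs the computational problem. Let $N=2^n$ be the number
of cells, so that $\tau_n=N^\kappa$ with
$\kappa=\log_2(\sqrt5/2)=0.16096\ldots$.

\begin{cor}\label{cor:hard}
Fix a rational number $\eta\ge0$. Consider the problem of computing $W_{IP}$
from a model and the $N$ entries of an $N^\eta$-dense integer table. If
$\eta>\kappa$, then linear programming approximates $W_{IP}$ within a factor
$1+o(1)$. If $\eta<\kappa$, then there is a $\delta>0$ such that approximating
$W_{IP}$ within a factor $2^{N^\delta}$ is NP-hard.
\end{cor}

\begin{proof}
The first statement follows from Theorem \ref{thm:main}. For the second we use
the following NP-complete problem \cite{Sc}: given at most $q$ triples from a
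set of $q$ variables, decide whether the variables have a $0/1$ assignment with
sum one on each triple.

Introduce another variable $y_*\in[0,1]$, and require each triple to have sum
$y_*$. This takes two equations and one auxiliary variable in $[0,2]$ per
triple. Add a chain of $q$ doublings, with variables in $[0,2^q]$, that ends in
$y_1=2^qy_*$. After padding, this is a sum system of size $s=3q+1$. Its integer
solutions have $y_1\in\{0,2^q\}$. The value $0$ always occurs, and $2^q$ occurs
exactly when the required assignment exists.

Take the least $n$ for which $K=\lceil N^\eta\rceil$ satisfies the hypothesis of
Theorem \ref{thm:embed}. Since $\eta<\kappa$, the number $N$ is polynomial in
$q$. The resulting table has $W_{IP}\ge2^q$ if the assignment exists, and
$W_{IP}\le10K$ otherwise. For a small fixed $\delta>0$ and all large $q$, the
ratio of these bounds exceeds $2^{2N^\delta}$.
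\end{proof}

\section{The Rounding Radius of a Given Model}

Theorem \ref{thm:round} covers the worst model. For a particular model, Lemma
\ref{lem:shrink} can give much more, and we now show how to read the rounding
radius from the complex. For a nonempty family $U$ of sets, let $\avg(U)$ be the
average size of its members. Define
$$R(\Delta)=\max_U\ \sqrt{|U|}\;2^{-\avg(U)},$$
where $U=\Delta^*\setminus D'$ and $D'$ ranges over the proper subcomplexes of
$\Delta^*$. In this section a subcomplex is allowed to have no faces at all.

\begin{thm}\label{thm:radius}
For every model $\Delta$ on $n$ binary random variables,
$$R(\Delta)/5\ \le\ \rho(\Delta)\ \le\ 20(n+2)^2R(\Delta).$$
\end{thm}

Bounding a covering radius by the determinants of projections goes back to
Kannan and Lov\'asz \cite{KL}. The use of a filtration together with a reverse
Minkowski inequality follows \cite{DR,RS}. What is special to our lattices is
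that the filtration can be taken to consist of subcomplexes. We use the
following theorem of Regev and Stephens-Davidowitz. Sublattices may have any
rank, and the zero lattice has determinant one.

\begin{thm}[\cite{RS}]\label{thm:RS}
If every sublattice of a Euclidean lattice $L$ of rank $d\ge1$ has determinant
at least one, and $t\ge10(\log_2d+2)$, then
$\sum_{y\in L}\exp(-\pi t^2\|y\|_2^2)\le3/2$.
\end{thm}

By (\ref{eq:tri}), every complex $D$ satisfies
$\det L_D=\prod_{S\in D}2^{-|S|}$.

\begin{lem}\label{lem:sub}
Let $D$ be a complex and $\ell$ a real number. The minimum of
$2^{\ell\rank L}\det L$ over all sublattices $L\subseteq L_D$ is attained at
$L=L_{D'}$ for a subcomplex $D'\subseteq D$.
\end{lem}

\begin{proof}
The minimum exists, because only finitely many sublattices have determinant
below a given bound. The standard inequality
$\det(L\cap L')\det(L+L')\le\det L\det L'$ (see \cite{Gr}) shows that a sum of
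minimizers is a minimizer. So there is a largest minimizer $L$. It contains all
the points of $L_D$ in its span, and it is invariant under the isometries
induced by $x_i\mapsto1-x_i$. The characters span the distinct joint eigenspaces
of these isometries. Hence $L=L_G$ for some family $G\subseteq D$.

Fix $i\in[n]$. Let $G_0=\{S\in G:i\notin S\}$ and
$G_1=\{S\setminus\{i\}:i\in S\in G\}$. Form $G'\subseteq D$ from $G$ by
replacing $S\cup\{i\}$ with $S$ for every $S\in G_1\setminus G_0$. The
corresponding replacement of characters is an isometry $J:V_G\to V_{G'}$.

Let $r$ denote restriction to $x_i=0$, so that $rJ=r$. On both spaces the kernel
of $r$ is $x_iV_{G_0\cap G_1}$, and $J$ fixes this kernel pointwise. So the
lattices $JL_G$ and $L_{G'}$ have the same intersection with it. Moreover
$r(L_{G'})$ is all of $L_{G_0\cup G_1}$, while $r(JL_G)$ is a sublattice of
finite index. It follows that $\det L_{G'}\le\det L_G$, so $L_{G'}$ is also a
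minimizer. Repeating this operation for the various $i$ lowers the total size of
the sets in the family, until it is a complex.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:radius}]
Write $D=\Delta^*$ and $R=R(\Delta)$. Let $U=D\setminus D'$ have $d$ elements.
By (\ref{eq:tri}), the orthogonal projection of $L_D$ to $V_U$ is a lattice of
determinant $2^{-d\avg(U)}$. The Euclidean balls of radius $\rho(\Delta)$ around
its points cover $V_U$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, and
$\sqrt{2\pi e}<5$. This gives the lower bound.

For the upper bound, put $D_0=D$. For $\ell=1,\ldots,n+1$, let $D_\ell$ be the
subcomplex given by Lemma \ref{lem:sub} for $D_{\ell-1}$ and $\ell$. The
quantity being minimized takes the value $\prod_{S\in D'}2^{\ell-|S|}$ at
$L_{D'}$. So $D_{n+1}$ has no faces, and $L_{D_0}$ is itself a minimizer for
$\ell=0$. Let $U_\ell=D_\ell\setminus D_{\ell+1}$. If $U_\ell$ is nonempty,
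comparing $D_{\ell+1}$ with $D_\ell$ shows that $\avg(U_\ell)\le\ell+1$. Then
also $\avg(D\setminus D_{\ell+1})\le\ell+1$, and the definition of $R$ gives
\begin{equation}\label{eq:layer}
4^{-\ell}|U_\ell|\le4R^2.
\end{equation}

Let $\Pi_\ell$ be the orthogonal projection to $V_{U_\ell}$, and let
$\Lambda_\ell=\Pi_\ell L_{D_\ell}$. Consider a primitive sublattice $P$ of rank
$d$ in the dual lattice $\Lambda_\ell^*$. It is dual to the projection of
$L_{D_\ell}$ to the span of $P$. By the minimality of $L_{D_\ell}$,
$$\det P=\frac{\det(L_{D_\ell}\cap P^\perp)}{\det L_{D_\ell}}\ge2^{\ell d}.$$
So Theorem \ref{thm:RS} applies to $2^{-\ell}\Lambda_\ell^*$. With $t=10(n+2)$
and $\sigma_\ell=2^{-\ell}t$, it gives
$$\sum_{y\in\Lambda_\ell^*\setminus\{0\}}\exp(-\pi\sigma_\ell^2\|y\|_2^2)\le\frac12.$$
By Poisson summation, the function
$\Theta(c)=\sum_{y\in\Lambda_\ell+c}\exp(-\pi\|y\|_2^2/\sigma_\ell^2)$ varies by
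at most a factor of three as $c$ ranges over $V_{U_\ell}$. Draw $\xi$ from
$\Lambda_\ell+c$ with probabilities proportional to the terms of this sum.
Completing the square shows that, for all $f\in V_{U_\ell}$,
\begin{equation}\label{eq:mgf}
\mathbb{E}\,e^{\langle f,\xi\rangle}
=e^{\sigma_\ell^2\|f\|_2^2/(4\pi)}\,
\frac{\Theta\bigl(c-\sigma_\ell^2f/(2\pi)\bigr)}{\Theta(c)}
\le3\,e^{\sigma_\ell^2\|f\|_2^2/(4\pi)}.
\end{equation}

Now let $p_0\in V_D$ be the polynomial to be rounded. Given
$p_\ell\in V_{D_\ell}$, draw $\xi_\ell$ in this way from
$\Lambda_\ell+\Pi_\ell p_\ell$. Choose $q_\ell\in L_{D_\ell}$ with
$\Pi_\ell q_\ell=\Pi_\ell p_\ell-\xi_\ell$, and put
$p_{\ell+1}=p_\ell-q_\ell-\xi_\ell$, which lies in $V_{D_{\ell+1}}$. Since
$p_{n+1}=0$, the polynomial $p_0$ differs from $\sum_\ell q_\ell\in L_D$ by
$\sum_\ell\xi_\ell$.

Evaluation at a point $x$ is a linear functional of norm $\sqrt{|U_\ell|}$ on
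$V_{U_\ell}$. Applying (\ref{eq:mgf}) conditionally at each step, and then
(\ref{eq:layer}), we get
$$\mathbb{E}\exp\Bigl(\lambda\sum_{\ell=0}^n\xi_\ell(x)\Bigr)
\le3^{n+1}\exp\bigl(\lambda^2(n+1)t^2R^2/\pi\bigr)$$
for all real $\lambda$. By Markov's inequality with $\lambda=\pm\pi/(tR)$, the
error at $x$ exceeds $2(n+1)tR$ in absolute value with probability at most
$2\cdot3^{n+1}e^{-\pi(n+1)}$. The sum of these probabilities over all $x$ is at
most $(6e^{-\pi})^{n+1}<1$. Hence $\rho(\Delta)\le2(n+1)tR$.
\end{proof}

\begin{cor}\label{cor:low}
Let $n\ge2$. If no face of $\Delta$ has more than $k=n/2-\sqrt{n\ln n}$
elements, then $\rho(\Delta)\le40(n+2)^2$. Consequently every $K$-dense integer
table satisfies
$$W_{IP}\ge\left(1-\frac{80(n+2)^2}{K}\right)W_{LP}.$$
\end{cor}

\begin{proof}
Let $U$ be a family in the definition of $R(\Delta)$. The complements of its
members form the family $\Delta'\setminus\Delta$ for a complex
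$\Delta'\supsetneq\Delta$. This family consists of all the faces of $\Delta'$ of
size greater than $k$, together with some sets of size at most $k$.

The proportion of the $\ell$-subsets of $[n]$ that lie in $\Delta'$ is
nonincreasing in $\ell$. So the faces of size greater than $k$, if there are
any, have average size at most $\mathbb{E}(Z\mid Z>k)$, where $Z$ is binomial
with parameters $n$ and $1/2$. Hoeffding's inequality gives
$\Pr(Z\le k)\le n^{-2}$, so this average is at most
$(n/2)/(1-n^{-2})\le n/2+1$. Thus $\avg(U)\ge n/2-1$. Since $|U|\le2^n$, we
conclude that $R(\Delta)\le2$.
\end{proof}

The fraction one half cannot be increased in this bound on the radius. Suppose
that all margins of order $\lfloor cn\rfloor$ are released, where $1/2<c<1$.
Taking $U$ to be the set of facets of $\Delta^*$ gives
$$\rho(\Delta)\ge2^{(H(c)/2-1+c-o(1))n}.$$
The exponent is positive, since $H(c)>2(1-c)$ on this interval. It is largest at
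$c=4/5$, where the bound is $\tau_n^{1-o(1)}$.

\section{Discussion}

Empty cells are not needed for linear programming to fail. Even with
exponentially many respondents in every cell, released margins can confine a
cell to within a constant factor of the narrowest range that the density allows,
while the relaxation reports a doubly exponential range. The failure ends at
about $(\sqrt5/2)^n$ respondents per cell. Up to lower order terms in the
exponent, this is also the point at which approximating the width stops being
NP-hard. In this worst-case sense linear programming is as good as any efficient
heuristic.

Our negative result is asymptotic, and its constants make it vacuous for small
$n$. The positive results hold for all $n$ in their stated ranges. They bound
the error relative to $W_{LP}$, which is what matters in deciding whether the
range of a cell is wide, and they do not assert that the additive gap is small.
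Corollary \ref{cor:low} also shows that margins of high order are an essential
part of our examples. An agency that releases only margins of low order needs a
density that is at most quadratic in $n$ for any fixed relative accuracy.

Two questions remain. The first is to find the power of $n$ in the threshold.
The second concerns individual models. Theorem \ref{thm:radius} determines the
rounding radius of each model within a polynomial factor, and Lemma
\ref{lem:shrink} shows that a density well above the radius is always
sufficient. We have proved that such a density is essentially necessary only for
the logit models of Section 3. It would be interesting to know whether it is
also necessary when all margins of order $\lfloor cn\rfloor$ are released, with
$1/2<c<1$.

\begin{thebibliography}{99}

\bibitem{Ba} L.~Babai. On Lov\'asz' lattice reduction and the nearest lattice
point problem. \emph{Combinatorica} 6 (1986), 1--13.

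\bibitem{BS} D.~I.~Bernstein and S.~Sullivant. Unimodular binary hierarchical
models. arXiv:1502.06131.

\bibitem{CE} L.~H.~Cox and L.~R.~Ernst. Controlled rounding. \emph{INFOR} 20
(1982), 423--432.

\bibitem{DR} D.~Dadush and O.~Regev. Towards strong reverse Minkowski-type
inequalities for lattices. \emph{Proceedings of FOCS}, 2016.

\bibitem{DO} J.~A.~De Loera and S.~Onn. All linear and integer programs are slim
3-way transportation programs. \emph{SIAM J. Optim.} 17 (2006), 806--821.

\bibitem{Gr} D.~R.~Grayson. Reduction theory using semistability.
\emph{Comment. Math. Helv.} 59 (1984), 600--634.

\bibitem{Ho} W.~Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{HS} S.~Ho\c{s}ten and S.~Sullivant. Gr\"obner bases and polyhedral
geometry of reducible and cyclic models. \emph{J. Combin. Theory Ser. A} 100
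(2002), 277--301.

\bibitem{IJ} R.~W.~Irving and M.~R.~Jerrum. Three-dimensional statistical data
security problems. \emph{SIAM J. Comput.} 23 (1994), 170--184.

\bibitem{KL} R.~Kannan and L.~Lov\'asz. Covering minima and lattice-point-free
convex bodies. \emph{Ann. of Math.} 128 (1988), 577--602.

\bibitem{Kl} P.~Klein. Finding the closest lattice vector when it's unusually
close. \emph{Proceedings of SODA}, 2000.

\bibitem{OS} E.~O'Shea. On the occurrence of large gaps in small contingency
tables. arXiv:0912.0702.

\bibitem{RS} O.~Regev and N.~Stephens-Davidowitz. A reverse Minkowski theorem.
\emph{Ann. of Math.} 199 (2024), 1--49.

\bibitem{Sc} T.~J.~Schaefer. The complexity of satisfiability problems.
\emph{Proceedings of STOC}, 1978.

\bibitem{Su} S.~Sullivant. Small contingency tables with large gaps.
arXiv:math/0405038.

\end{thebibliography}

\end{document}
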